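# NEURAL NETS AND THE PRICE OF IMPLICIT INFERENCE

Claude

*Autonomous unpublished manuscript*

A memory is held in $N$ noisy nodes and, as in Whittle's antiphon, must be recovered exactly and in one pass as the joint outcome of at most $N^a$ linear threshold tests. The weights, the memory states and their encoding are arbitrary, and each threshold may depend on earlier outcomes. For Gaussian nodes of signal-to-noise ratio $\lambda$ the capacity is shown to be at most $\frac12\log(1+\tau\lambda)$, where $\tau=(\sqrt a-1)/(\sqrt a+1)$. This bound is asymptotically exact as $\tau\lambda\to0$, as $\tau\lambda\to\infty$ and as $a\to\infty$. For Gaussian nodes, and for binary nodes with firing probabilities bounded away from 0 and 1, it takes $N^{\Theta(\varepsilon^{-2})}$ tests to come within $\varepsilon$ of the Shannon capacity. For the same nodes, the best nets with of order $N$ tests store only of order $N\log\log N/\log N$ nats.

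*Key words and phrases.* Neural nets, antiphon, threshold decoding, channel capacity, Gaussian measure of polytopes.

**1. Memory: Tests and their number.** A threshold unit can be read as a test of a hypothesis, and a net of such units as a battery of tests which stands in for an efficient statistical procedure. We ask how much information is lost by this substitution when the tests are chosen as well as possible and only their number is limited.

The reading is that of Whittle (1991), and the question arises from his model of a memory store, the *antiphon* [see also Whittle (1989, 1990)]. A binary pattern $\xi$ on $M$ reliable $\alpha$-nodes drives $N$ unreliable $\beta$-nodes. Each $\alpha$-node then compares a weighted sum of the $\beta$-responses with a threshold. The memory is held if these $M$ comparisons give back $\xi$.

For random 0–1 weights Whittle evaluated the capacity both under this neuronal rule and under efficient inference, and exhibited a gap between the two. With a fixed number of excited $\alpha$-nodes either evaluation requires $M$ to be exponential in $N$, whereas the ideal he set was $M$ of order $N$. One would like to know whether the gap is due to the threshold tests or to the random weights, how it depends on $M$, and how much a net of linear size can hold.

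We therefore free everything except the form of the tests. Let $Y\in\mathbb R^N$ be the response of the $\beta$-nodes. A *net* produces in turn the outputs

$$
\xi_j'=\begin{cases}1,&\langle w_j,Y\rangle\ge d_j(\xi_1',\dots,\xi_{j-1}'),\\0,&\text{otherwise},\end{cases}\qquad j=1,\dots,M. \tag{1}
$$

The vectors $w_j$ and the functions $d_j$ are arbitrary. Thus (1) covers every feedforward arrangement of $M$ threshold units, of any depth. If the $d_j$ are constants, as in the antiphon, we call the net *single-layer*. A node with $w_j=0$ can be absorbed into the later thresholds, so we take $|w_j|=1$.

A *memory* consists of a net, a set $\mathcal S\subset\{0,1\}^M$ of *states*, and an *input* $x=x(\xi)\in\mathbb R^N$ for each state. In the antiphon the $\beta$-nodes are driven by a superposition of the weight vectors of the excited $\alpha$-nodes; here $x(\xi)$ may be any function of $\xi$. The response is $Y=x+Z$, and we consider two kinds of $\beta$-node.

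*Gaussian nodes.* The vector $Z$ is standard normal, and $|x|^2\le N\lambda$ for a fixed $\lambda>0$.

*Binary nodes.* The $Y_k$ are independent 0–1 variables with means $x_k\in[p_-,p_+]$, where $0<p_-<p_+<1$ are fixed.

We retain Whittle's criterion of success, that $\xi'=\xi$. This is the essential restriction: the outcome of every test is part of the state, so every test must come out right. Decoders whose units may take noise-dependent values on the way to the answer are not covered. The recurrent nets of Chaudhuri and Fiete (2019), which attain a positive rate at linear size, are of that other kind.

**2. Size and capacity.** Let $P_e$ be the largest value of $P(\xi'\ne\xi)$ over $\mathcal S$. A sequence of memories is *reliable* if $P_e\to0$ as $N\to\infty$. An average over states would serve equally well, since one can discard the worse half of them.

For $a\ge1$ let $C(a)$ be the supremum of $\limsup N^{-1}\log|\mathcal S|$ over reliable sequences with $M\le N^a$. Let $C^E$ be the Shannon capacity of a $\beta$-node, which is the rate available under efficient inference. For Gaussian nodes $C^E=\frac12\log(1+\lambda)$. Logarithms are natural, and throughout

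$$
L=\log N,\qquad \tau=\frac{\sqrt a-1}{\sqrt a+1}.
$$

Our main conclusion (Theorem 1) is that, for Gaussian nodes, restriction to $N^a$ tests costs at least a factor $\tau$ in signal-to-noise ratio, and that this factor cannot be improved. In particular $C(a)/C^E\to\tau$ for weak signals, so that half the Shannon capacity then calls for about $N^9$ tests. For both kinds of node, $C^E-C(a)$ is of exact order $a^{-1/2}$ (Theorems 1 and 2). Nets of nearly linear size are evaluated in Theorem 3, with the exact constant in the Gaussian case. Their capacity is zero, contrary to an assertion in Section 5 of Whittle (1991), to which we return at the end.

The closest earlier results fix the encoding or assume it linear. The sum of two square roots which lies behind $\tau$ is familiar from the recovery of a sparse vector by thresholding, for random and for orthogonal designs [Fletcher, Rangan and Goyal (2009) and Butucea, Ndaoud, Stepanova and Tsybakov (2018)]. Li, Lin, Shi, Jiang, Gao and Han (2026) find sharp conditions for a threshold layer to read a superposition drawn from a Gaussian dictionary. Garg, Kleinberg and Peng (2026) allow arbitrary weights, but treat the noiseless recovery of all sparse vectors from a linear encoding. We know of no earlier bound below $C^E$ which holds for all weights, states and encodings. The difficulty is that the tests may be strongly correlated, so that reliability does not force any one of them to have a margin of order $\sqrt L$.

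For a given state $\xi$ define the *margins*

$$
m_j(y)=(2\xi_j-1)\bigl(\langle w_j,y\rangle-d_j(\xi_1,\dots,\xi_{j-1})\bigr),\qquad m_j=m_j(x(\xi)).
$$

The net returns $\xi$ only if $m_j(Y)\ge0$ for all $j$.

Now let $\xi$ be uniform on a set of states. After each prefix $(\xi_1,\dots,\xi_{j-1})$, call the more probable value of $\xi_j$ the *prediction*, ties being broken in a fixed way. Let $D(\xi)$ be the set of $j$ at which $\xi$ departs from the prediction. A prefix which has both continuations is a *fork*. At a fork let $\Delta=\bar x_1-\bar x_0$ be the difference between the mean inputs of its two branches.

LEMMA 1. (a) *For every state, $|D(\xi)|\le\log_2|\mathcal S|$.*

(b) *Suppose that $E|x-Ex|^2\le W$, that $|\Delta|^2\ge\delta^2$ at every fork, and that $s=W/\delta^2\le M$. Then*

$$
E|D(\xi)|\le2s,\qquad \log|\mathcal S|\le s\log(e^2M/s). \tag{2}
$$

PROOF. Each departure at least halves the number of states consistent with the prefix, which gives (a). This is the halving argument of learning theory [Littlestone (1988)].

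For (b), let $p$ be the conditional probability that $\xi_j=1$ given the prefix, and put $v_j=p(1-p)$. The conditional means of $x$ form a martingale whose $j$th increment has conditional mean square $v_j|\Delta|^2$. Hence $\sum_jEv_j\le s$. A departure has conditional probability at most $2v_j$, which gives the first bound.

The conditional entropy of $\xi_j$ is

$$
-v_j\log v_j-p^2\log p-(1-p)^2\log(1-p)\le v_j\log(e^2/v_j).
$$

The expectations of these entropies sum to $\log|\mathcal S|$. The second bound follows from Jensen's inequality, since $v\log(e^2/v)$ is concave and increasing on $[0,1]$. □

We write $\Pi_V$ for orthogonal projection onto a subspace $V$.

**3. Capacity under Gaussian disturbance.** The upper bound comes from showing that a reliable net has margin to spare. A different decoder can recover the state with probability $e^{-o(N)}$ when the noise variance is raised almost to $1/\tau$, and Shannon's bound then applies to this noisier channel.

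Let $G(r)$ be the probability that a standard normal variable exceeds $r$ in modulus. The first step is a Gram–Schmidt form of Sudakov minoration: all margins become large once a few directions are removed.

LEMMA 2. *Suppose that $P(|\langle w_j,Z\rangle|\le c_j\text{ for all }j)\ge\frac12$, and let $r>0$. Then there is a subspace $V$, spanned by at most $1/G(r)$ of the $w_j$, such that $c_j\ge r\operatorname{dist}(w_j,V)$ for all $j$.*

PROOF. Start with $V=\{0\}$, and adjoin to $V$ a vector $w_j$ which violates the conclusion as long as there is one. Conditionally on $\Pi_VZ$, the variable $\langle w_j,Z\rangle$ for the vector about to be adjoined is normal with standard deviation $\operatorname{dist}(w_j,V)>c_j/r$. It therefore lies in $[-c_j,c_j]$ with conditional probability at most $1-G(r)$. After $\nu$ steps we have $\frac12\le(1-G(r))^\nu$, so $\nu\le1/G(r)$. □

This alone does not give the right constant. We apply it a second time, to part of the noise with the rest held fixed. A related splitting is used in the study of multiple peaks of Gaussian fields [Ding, Eldan and Zhai (2015)].

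LEMMA 3. *Suppose that $P(|\langle w_j,Z\rangle|\le m_j\text{ for all }j)\ge\frac78$. Let $r,t>0$, $\Lambda=(r^2+t^2)^{1/2}$ and $\nu=1/G(r)$. Then there is a subspace $V$, spanned by at most $2\nu$ of the $w_j$, such that the distances $\rho_j=\operatorname{dist}(w_j,V)$ satisfy $m_j\ge r\rho_j$, and the symmetric convex set*

$$
\Gamma=\{z:\ t|\langle w_j,z\rangle|+r^2\rho_j\le\Lambda m_j\text{ for all }j\}
$$

*has $P(Z\in\Gamma)\ge\frac12(M+1)^{-\nu}$.*

PROOF. Write $Z=(tZ_1+rZ_2)/\Lambda$, with $Z_1$ and $Z_2$ independent and standard normal. By Markov's inequality, the values $z$ of $Z_1$ for which the event of the hypothesis has conditional probability at least $\frac34$ form a set of probability at least $\frac12$.

For such a $z$, the event holds for both $Z_2$ and $-Z_2$ with probability at least $\frac12$. That is,

$$
P\bigl(r|\langle w_j,Z_2\rangle|\le\Lambda m_j-t|\langle w_j,z\rangle|\text{ for all }j\bigr)\ge\tfrac12 .
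$$

Lemma 2 gives a subspace $V_1$, depending on $z$, with

$$
t|\langle w_j,z\rangle|+r^2\operatorname{dist}(w_j,V_1)\le\Lambda m_j\quad\text{for all }j.
$$

There are at most $(M+1)^\nu$ possible subspaces. One of them therefore serves for a set of $z$ of probability at least $\frac12(M+1)^{-\nu}$. Let $V$ be the sum of this subspace and the one given by Lemma 2 with $c_j=m_j$. Enlarging a subspace only reduces the distances, so both assertions hold. □

We shall use the inequality of Khatri (1967) and Šidák (1967). It states that, for a symmetric convex set $\Gamma$ and a slab $H=\{z:|\langle w,z\rangle|\le c\}$,

$$
P(Z\in\Gamma\cap H)\ge P(Z\in\Gamma)P(Z\in H). \tag{3}
$$

We also need the strong converse for the Gaussian channel, in the following form. Suppose that $n$ inputs with $|x|^2\le N\lambda$ have disjoint decoding sets, each of which contains its own $x+\sigma Z$ with probability at least $e^{-o(N)}$. Then

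$$
\log n\le\tfrac12N\log(1+\lambda/\sigma^2)+o(N). \tag{4}
$$

To see this, scale so that $\sigma=1$. The log-likelihood ratio of the law $\mathcal N(x,I)$ to the law $\mathcal N(0,(1+\lambda)I)$, evaluated at $x+Z$, is

$$
\tfrac12N\log(1+\lambda)+\frac{|x|^2+2\langle x,Z\rangle-\lambda|Z|^2}{2(1+\lambda)}.
$$

For fixed $\varepsilon>0$ the last term exceeds $\varepsilon N$ with exponentially small probability. Under the second law each decoding set thus has probability at least $(1+\lambda)^{-N/2}e^{-\varepsilon N-o(N)}$, and (4) follows.

LEMMA 4. *For Gaussian nodes and $a>1$, any sequence of memories with $M\le N^a$ and $P_e\le\frac1{16}$ satisfies*

$$
\log|\mathcal S|\le\tfrac12N\log(1+\tau\lambda)+o(N).
$$

PROOF. Fix $\kappa$ and $\theta$ in $(0,1)$, and put

$$
r=\sqrt{2\kappa L},\qquad t=\sqrt{2(a-\kappa)L},\qquad \Lambda=\sqrt{2aL},
$$

$$
\sigma=(1-\theta)\frac{\Lambda+r}{t}=(1-\theta)\frac{\sqrt a+\sqrt\kappa}{\sqrt{a-\kappa}}.
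$$

Then $\nu=1/G(r)=N^{\kappa+o(1)}$ and $MG(t)\le N^\kappa$. Fix $\eta>0$ with $2\sigma\eta<\theta$. By (4), applied with unit noise variance, and Lemma 1(a), we have $|D(\xi)|=O(N)$.

Consider a state $\xi$. The net returns $\xi$ from both $x+Z$ and $x-Z$ with probability at least $\frac78$. So the hypothesis of Lemma 3 holds, and in particular $m_j\ge1$. Take $V$, $\rho_j$ and $\Gamma$ from that lemma. Put $w_j^\perp=w_j-\Pi_Vw_j$, a vector of length $\rho_j$, and consider the event

$$
\begin{gathered}
Z\in\Gamma,\qquad|\Pi_VZ|\le\eta,\\
|\langle w_j^\perp,Z\rangle|\le t\rho_j\ \text{ for all }j,\qquad
|\langle w_j^\perp,Z\rangle|\le\eta r\rho_j\ \text{ for }j\in D(\xi).
\end{gathered} \tag{5}
$$

The condition on $\Pi_VZ$ is implied by at most $2\nu$ slab conditions of half-width $\eta/\sqrt N$, one for each member of an orthonormal basis of $V$. By repeated use of (3), the event (5) has probability at least

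$$
\tfrac12(M+1)^{-\nu}\,e^{-O(\nu L)}\,(1-G(t))^M\,(1-G(\eta r))^{|D(\xi)|}=e^{-o(N)},
$$

uniformly in $\xi$.

On this event $u_j=|\langle w_j,Z\rangle|$ satisfies $u_j\le t\rho_j+\eta$. Substituting $\rho_j\ge(u_j-\eta)/t$ in the definition of $\Gamma$, we find also that $u_j\le(t/\Lambda)m_j+\eta$. Add $r/t$ times the first inequality to $\Lambda/t$ times the second, and multiply by $1-\theta$. This gives

$$
\sigma u_j\le(1-\theta)(m_j+r\rho_j)+\sigma\eta<m_j+(1-\theta)r\rho_j .
$$

For $j\in D(\xi)$ we have the stronger bound $\sigma u_j\le\sigma\eta(r\rho_j+1)<\theta m_j$. Hence

$$
\begin{aligned}
m_j(x+\sigma Z)&>-(1-\theta)r\rho_j&&\text{for all }j,\\
m_j(x+\sigma Z)&>(1-\theta)r\rho_j&&\text{for }j\in D(\xi).
\end{aligned} \tag{6}
$$

Now decode $y=x+\sigma Z$ node by node. At step $j$, compute the threshold and the prediction from the decisions already made. Follow the prediction unless $\langle w_j,y\rangle$ lies on the unpredicted side of the threshold by more than $(1-\theta)r\rho_j$. By (6), this rule returns $\xi$ on the event (5).

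The rule depends on $\xi$ only through $V$, which takes at most $(M+1)^{2\nu}=e^{o(N)}$ values. Applying (4) to the states which share the commonest $V$, we obtain

$$
\log|\mathcal S|\le\tfrac12N\log(1+\lambda/\sigma^2)+o(N).
$$

As $\kappa\to1$ and $\theta\to0$ we have $\sigma^2\to(\sqrt a+1)^2/(a-1)=1/\tau$. □

For the lower bound we use a sparse superposition code with graded amplitudes and successive cancellation, as in Joseph and Barron (2014). To this we add a small correction of the input, which removes the largest interference terms before any noise arrives.

LEMMA 5. *Let $b=a-1>0$ and $\varphi(\mu)=\min\{\sqrt a+\sqrt{b\mu},\ \sqrt{a(1+\mu)}\}$. For Gaussian nodes,*

$$
C(a)\ge\int_0^\lambda\frac{b\,d\mu}{2(1+\varphi(\mu))^2}. \tag{7}
$$

PROOF. Fix a small $\eta>0$ and put $R=\sqrt{2L}$. Starting from $\mu_0=0$, define

$$
A_i=R\bigl(1+\varphi(\mu_{i-1})+4\eta\bigr),\qquad \mu_i=\mu_{i-1}+A_i^2/N.
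$$

Let $s$ be the last index with $\mu_s\le\lambda-\eta$. Then

$$
\frac{sL}{N}\to\int_0^{\lambda-\eta}\frac{d\mu}{2(1+\varphi(\mu)+4\eta)^2}. \tag{8}
$$

Take $s$ groups of $\lfloor N^b\rfloor$ nodes, so that $M\le N^a$ for large $N$. Give the nodes independent $\mathcal N(0,I/N)$ vectors $g_j$. A state excites one node $j_i$ in each group $i$.

The groups are tested in the order $s,s-1,\dots,1$. Node $j$ of group $i$ fires if

$$
\Bigl\langle g_j,\ Y-\sum_{l>i}A_l\sum_{h\in\text{group }l}\xi_h'g_h\Bigr\rangle\ge R\bigl(\varphi(\mu_{i-1})+2\eta\bigr). \tag{9}
$$

After normalization this is of the form (1).

Fix a state and put $x^{(i)}=\sum_{l\le i}A_lg_{j_l}$, which has law $\mathcal N(0,\mu_iI)$. With probability tending to 1, and uniformly in $i$,

$$
|x^{(i)}|^2/N=\mu_i+o(1),\qquad |x^{(i)}+Z|^2/N=1+\mu_i+o(1),\qquad |g_{j_i}|^2=1+o(1).
$$

For $j$ in group $i$ define the interference $I_j$ and the desired correction $c_j$ by

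$$
\begin{aligned}
I_j&=\langle g_j,x^{(i-1)}\rangle,& c_j&=(-I_j-\eta R)_+,&& j=j_i,\\
I_j&=\langle g_j,x^{(i)}\rangle,& c_j&=-\bigl(I_j-R(\sqrt{b\mu_{i-1}}+\eta)\bigr)_+,&& j\ne j_i.
\end{aligned}
$$

In each case $g_j$ is independent of the partial sum concerned. Given a value of that sum with the norm just stated, $I_j$ is centred normal with variance $\mu_{i-1}+o(1)$.

A centred normal $I$ of variance $v$ has $E(I-h)_+^2\le ve^{-h^2/2v}$ for $h\ge0$. So, for some $\delta>0$, the conditional mean of $c_j^2$ is $O(N^{-2\delta})$ at an excited node and $O(N^{-b-2\delta})$ at the others. Hence the vector $c=(c_j)$ has $|c|^2\le N^{1-\delta}$ with probability tending to 1.

By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability tending to 1,

$$
\Bigl|\sum_jv_jg_j\Bigr|\ge\tfrac14|v|-9\sqrt{\frac{\log M}{N}}\,\|v\|_1\quad\text{for all }v\in\mathbb R^M.
$$

For large $N$ it follows that $\langle v,c\rangle\le4|c|\,|\sum_jv_jg_j|+\|v\|_1$ for all $v$. The right side is the support function of the compact convex set

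$$
\{(\langle g_j,e\rangle)_j:|e|\le4|c|\}+[-1,1]^M,
$$

which must therefore contain $c$. Thus there is a vector $e$ with $|e|=o(\sqrt N)$ and $|\langle g_j,e\rangle-c_j|\le1$ for all $j$. Take $x=x^{(s)}+e$ as the input. It satisfies $|x|^2\le N\lambda$ for large $N$.

There are fewer than $N$ excited nodes and at most $N^a$ others. By union bounds, the following hold simultaneously with probability tending to 1. At the excited nodes, $\langle g_j,Z\rangle\ge-R(1+o(1))$. At the other nodes of group $i$,

$$
\langle g_j,Z\rangle\le R(\sqrt a+o(1)),\qquad I_j+\langle g_j,Z\rangle\le R\bigl(\sqrt{a(1+\mu_{i-1})}+o(1)\bigr).
$$

Suppose that the groups tested before group $i$ have been decided correctly. The left side of (9) is then $I_j+\langle g_j,e\rangle+\langle g_j,Z\rangle$, with the further term $A_i|g_j|^2$ at the excited node. It is at least $R(\varphi(\mu_{i-1})+3\eta-o(1))$ at that node, and at most $R(\varphi(\mu_{i-1})+\eta+o(1))$ at the others. So group $i$ is also decided correctly.

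The probability of any failure, taken over the $g_j$ and $Z$, is the same for all states and tends to 0. For some choice of the $g_j$, therefore, half of the $\lfloor N^b\rfloor^s$ states have admissible inputs and uniformly small error probability. Now use (8) and let $\eta\to0$. □

THEOREM 1. *For Gaussian nodes and all $a>1$ and $\lambda>0$,*

$$
\max\Bigl\{\tau C^E,\ \log(1+\sqrt{\tau\lambda})-\frac{\sqrt{\tau\lambda}}{1+\sqrt{\tau\lambda}}\Bigr\}\ \le\ C(a)\ \le\ \tfrac12\log(1+\tau\lambda). \tag{10}
$$

*The bounds differ by less than one nat, and their ratio tends to 1 if $\tau\lambda\to0$, if $\tau\lambda\to\infty$ or if $a\to\infty$. In particular,*

$$
\lim_{\lambda\to0}\frac{C(a)}{C^E}=\frac{\sqrt a-1}{\sqrt a+1} \tag{11}
$$

*and*

$$
\frac{\lambda}{(1+\lambda)(1+\sqrt a)}\le C^E-C(a)\le\frac{\log(1+\lambda)}{1+\sqrt a}. \tag{12}
$$

PROOF. The upper bound is Lemma 4. Since $b=\tau(1+\sqrt a)^2$, we have

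$$
1+\varphi(\mu)\le(1+\sqrt a)\min\{\sqrt{1+\mu},\ 1+\sqrt{\tau\mu}\}.
$$

Insertion in (7) gives the two lower bounds. The remaining assertions follow from (10), using $1-\tau=2/(1+\sqrt a)$ for (12). □

Lemma 5 uses connections between $\alpha$-nodes and a nonlinear encoding. Neither is needed for the limit (11) or for the order of magnitude in (12), as we now show.

Define a *block antiphon* as follows. Divide the $\beta$-nodes into $\lfloor N/n\rfloor$ blocks of length $n$, and give each block $B$ unit weight vectors supported on it. A state excites one $\alpha$-node in each block. The input is $x=\sqrt{n\lambda}\sum_j\xi_jw_j$, and all thresholds equal one constant $d$. This is Whittle's architecture with real weights.

LEMMA 6. *Suppose that $0<\ell<\lambda$ and $a\ell<-\log(1-\psi)$, where*

$$
\psi=\frac{(\sqrt\lambda-\sqrt\ell)^2}{(\sqrt\lambda+\sqrt\ell)^2+(1+\sqrt\ell)^2}.
$$

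*Then there are reliable block antiphons with $M\le N^a$ and rate $(a-1)\ell/2$.*

PROOF. Take $n=\lceil2L/\ell\rceil$, $B=\lfloor N^{a-1}\rfloor$ and $d=\sqrt n(\sqrt\lambda-\sqrt\ell)$. Choose the weight vectors independently and uniformly on the unit sphere of their block.

In one block, except with probability $2/N$, the noise has a component of modulus at most $\sqrt{n\ell}$ along the excited vector and a remainder of length at most $\sqrt n(1+\sqrt\ell)$. The excited node then fires, and the response in the block has squared length at most $d^2/\psi$. By the usual bound on the area of a spherical cap, each other node fires with probability at most $(1-\psi)^{(n-1)/2}$, which is at most $N^{-a}$ for large $N$.

The average probability of an error in some block is thus at most $3/n$, which tends to 0. □

As $\lambda\to0$ one can take $\ell\sim\lambda/(1+\sqrt a)^2$, and the rate is then asymptotic to $\tau C^E$. For fixed $\lambda$ and large $a$ one can take $a\ell=2C^E-O(a^{-1/2})$, and the rate is then $C^E-O(a^{-1/2})$.

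**4. Capacity under binary firing.** Rotational symmetry is no longer available, and a test which depends heavily on a few nodes need not behave like a Gaussian one. We replace Lemma 2 by an argument from the theory of testing: a perturbation of the firing probabilities cannot be detected if it is chosen at random from many short orthogonal ones. The second-moment calculation is the standard one [see Ingster and Suslina (2003)].

Put $q=\min(p_-,1-p_+)$. The positive constants $c$, $c'$ and $K$, with or without subscripts, depend only on $p_-$ and $p_+$.

Suppose that the $Y_k$ are independent 0–1 variables with means in $[\delta,1-\delta]$. Then there is a constant $\gamma(\delta)>0$ such that

$$
P\bigl(\langle w,Y-EY\rangle<-\gamma(\delta)|w|\bigr)\ge\gamma(\delta)\quad\text{for all }w\ne0. \tag{13}
$$

Indeed, $X=\langle w,Y-EY\rangle$ has $EX^2\ge\delta|w|^2/2$ and $EX^4\le3|w|^4$. Hölder's inequality gives a lower bound for $EX_-=E|X|/2$, and the Paley–Zygmund inequality applied to $X_-$ gives (13). Write $\gamma=\gamma(q/2)$, $c=q/16$ and $\mathcal B=[q/2,1-q/2]^N$.

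LEMMA 7. *Suppose that $P_e\le\gamma/2$ and $N$ is large. Then for each state there is a subspace $V$, spanned by at most $N^{2/3}$ weight vectors and coordinate vectors, such that*

$$
m_j(x+u)>\gamma\quad\text{for all }j\text{ and all }u\in V^\perp\text{ with }|u|^2\le cL,\ x+u\in\mathcal B. \tag{14}
$$

PROOF. Start with $V=\{0\}$. If (14) fails for some $j$, let $u$ be the shortest vector in the polyhedron

$$
\{u\in V^\perp:\ x+u\in\mathcal B,\ m_j(x+u)\le\gamma\}.
$$

Then $|u|^2\le cL$, and $u$ lies in the span of the normals to the constraints active at $u$. These are the vectors of $V$, the vector $w_j$, and the coordinate vectors $e_k$ for which $x_k+u_k$ equals $q/2$ or $1-q/2$. Each such coordinate has $|u_k|\ge q/2$, so there are $O(L)$ of them. Adjoin them and $w_j$ to $V$, and repeat. It is enough to show that the process stops in fewer than $\nu=\lceil\sqrt N\rceil$ steps.

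Suppose that it does not. We obtain vectors $u_1,\dots,u_\nu$, which are mutually orthogonal because each lies in the new subspace and is orthogonal to the old. By (13), under the firing probabilities $x+u_i$ the net fails to return $\xi$ with probability at least $\gamma$. The same is then true under the uniform mixture of these $\nu$ laws.

The $\chi^2$-divergence of the mixture from the true law is

$$
\frac1{\nu^2}\sum_{i,l}\prod_k\Bigl(1+\frac{u_{ik}u_{lk}}{x_k(1-x_k)}\Bigr)-1\le\frac1{\nu^2}\sum_{i,l}(e^{g_{il}}-1),
$$

where $g_{il}=\langle Tu_i,u_l\rangle$ and $T$ is diagonal with entries $1/(x_k(1-x_k))\le2/q$. By Bessel's inequality,

$$
\sum_lg_{il}^2\le cL|Tu_i|^2\le(L/8)^2.
$$

Hence $e^{g_{il}}-1\le N^{1/8}|g_{il}|$ and $\sum_l|g_{il}|\le\sqrt\nu L/8$. The divergence is at most $N^{1/8}L/(8\sqrt\nu)$, which tends to 0. The two laws therefore merge in total variation, and $P_e\ge\gamma-o(1)$. This is a contradiction. □

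LEMMA 8. *In a reliable sequence with $M\le N^a$ there is, for large $N$, a set $\mathcal S'\subset\mathcal S$ with*

$$
\log|\mathcal S'|\ge\log|\mathcal S|-N^{3/4},
$$

*whose members share the subspace $V$ of Lemma 7, and in which $|\Delta|^2\ge c'L$ at every fork.*

PROOF. Call the coordinate $k$ *prominent* if $|\Pi_Ve_k|\ge L^{-2}$. There are at most $L^4\dim V$ such coordinates. Classify the states by $V$, by $\Pi_Vx$ to within distance $1/L$, and by each prominent coordinate of $x$ to within $q/4$. There are at most $\exp(N^{3/4})$ classes for large $N$. Let $\mathcal S'$ be the largest.

Suppose that $|\Delta|^2<c'L$ at a fork of $\mathcal S'$ at node $j$. The set $H=\{k:|\Delta_k|>q/4\}$ has at most $16c'L/q^2$ members, none of them prominent. For each input $x$ of the branch $\xi_j=1$, define $u$ to equal $-\Delta$ off $H$ and $\bar x_0-x$ on $H$.

The mean of $x+u$ over this branch is $\bar x_0$. The affine function $m_j(\cdot)$ is common to the branch. It is negative at $\bar x_0$, because the states of the other branch have positive margins by (14). So $m_j(x+u)<0$ for some $x$ in the branch.

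For this $x$ we have $x+u\in[3q/4,1-3q/4]^N$. Also $|u|^2\le|\Delta|^2+|H|\le cL$ if $c'$ is small enough. The vector $u+\Delta$ is supported on $H$ and has entries of modulus at most 1, so that

$$
|\Pi_Vu|\le L^{-1}+|H|L^{-2}=O(1/L).
$$

The vector $u-\Pi_Vu$ then contradicts (14) when $N$ is large. □

The constructions use threshold decoding in the sense of Feinstein (1954), applied in blocks. Take a capacity-achieving distribution on $\{p_-,p_+\}$, and let $i(u,y)=\log(p(y|u)/p(y))$ be the corresponding information density. Let $J$ be the length of its range.

LEMMA 9. *Let $\eta>0$ be fixed, $n\eta^2\ge J^2L$ and $1\le B\le N^{-1}e^{n(C^E-\eta)}$. Then there are reliable single-layer memories with $\lfloor N/n\rfloor B$ tests and at least $\frac12B^{\lfloor N/n\rfloor}$ states.*

PROOF. For each block of $n$ nodes, draw $B$ words with independent letters from the chosen distribution. A state selects one word in each block. The node belonging to the word $u$ fires if $\sum_ki(u_k,y_k)\ge n(C^E-\eta)$. This is a linear threshold test, because the $y_k$ are binary.

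By Hoeffding's inequality the excited node fails to fire with probability at most $N^{-2}$. By Markov's inequality each other node fires with probability at most $e^{-n(C^E-\eta)}$. The average probability of an error in some block is at most $2/n$. □

THEOREM 2. *For binary nodes there are constants $c_1,K_1>0$, depending only on $p_-$ and $p_+$, such that*

$$
\frac{c_1}{\sqrt a}\le C^E-C(a)\le\frac{K_1}{\sqrt a}\qquad\text{for all }a\ge1. \tag{15}
$$

*Single-layer nets suffice for the second inequality.*

PROOF. In Lemma 9 take $n=\lceil aL/C^E\rceil$, $\eta=J(C^E/a)^{1/2}$ and $B$ as large as is allowed. There are then at most $N^a$ tests for large $N$. The rate tends to $C^E-\eta-C^E/a$ whenever this is positive. This gives the second inequality.

For the first we show, as in Lemma 4, that the state can be recovered through a worse channel. Let $\varepsilon=c_2/\sqrt a\le\frac12$, with $c_2$ to be chosen, and let $\sigma=1+4\varepsilon/q$.

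Define predictions with respect to the set $\mathcal S'$ of Lemma 8. By Lemma 1(b), with $W=N/4$, at least half of its states have $|D(\xi)|=O(N/L)$. Let $\xi$ be uniform on these states.

Let $Y^\circ$ be obtained from $Y$ by setting each coordinate to 0 independently with probability $\varepsilon$. Since $Y^\circ$ is a function of an erased version of $Y$, the mutual information satisfies

$$
I(\xi;Y^\circ)\le(1-\varepsilon)NC^E. \tag{16}
$$

We shall recover $\xi$, with probability tending to 1, from $Y^\circ$ and side information of entropy $o(N)$. Fano's inequality and (16) then give $C(a)\le(1-\varepsilon)C^E$, as required.

*A modified response.* Let $F$ be the set of coordinates $k$ such that $|w_{jk}|>L^{-1/8}$ for some $j\in D(\xi)$. Then $|F|=O(NL^{-3/4})$. For $k\notin F$ put $Y_k^*=Y_k^\circ/(1-\varepsilon)$. For $k\in F$ let $Y_k^*$ be an independent unbiased rounding of $x_k$ to one of the two adjacent multiples of $1/L$.

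Given $\xi$, the vector $Z^*=Y^*-x$ has independent centred coordinates, each confined to an interval of length at most 2. Put

$$
\tilde X=x+Z^*/\sigma.
$$

By the choice of $\sigma$, for large $N$ we have $\tilde X\in[\delta,1-\delta]^N$ with $\delta=\min(2\varepsilon/\sigma,q/2)$.

A binary vector drawn with firing probabilities $\tilde X$ has the same law, given $\xi$, as $Y$. If some $m_j(\tilde X)\le0$, then by (13) the net fails on this vector with conditional probability at least $\gamma(\delta)$. Hence

$$
P\bigl(m_j(\tilde X)>0\text{ for all }j\bigr)\ge1-P_e/\gamma(\delta)\to1. \tag{17}
$$

*The departures.* Let $\hat w_j$ be the part of $w_j$ formed by its entries of modulus at most $L^{-1/8}$. We claim that $|\hat w_j|/m_j\to0$, uniformly over states and nodes.

If not, then along a subsequence there are states and nodes for which $m_j/|\hat w_j|$ is bounded. Since $m_j>\gamma$, the length $|\hat w_j|$ is bounded away from 0, and the central limit theorem applies to $\langle\hat w_j,Z\rangle$. The contribution of this term to $m_j(Y)$ is thus less than $-m_j$ with probability bounded away from 0. By (13), the independent contribution of the other coordinates is nonpositive with probability at least $\gamma$. This contradicts reliability, and the claim follows.

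For $j\in D(\xi)$ the larger entries of $w_j$ lie in $F$, so that

$$
\operatorname{var}\langle w_j,Z^*\rangle\le|\hat w_j|^2+L^{-2}=o(m_j^2).
$$

By Chebyshev's inequality, the set $D^*=\{j\in D(\xi):m_j(\tilde X)<m_j/2\}$ has expected size $o(N/L)$.

*The excess noise.* Define

$$
\rho_j=\max\{\langle w_j,u\rangle:\ u\in V^\perp,\ \|u\|_\infty\le q/2,\ |u|^2\le cL\},\qquad b_j=\rho_j+\gamma .
$$

These numbers are the same for all states of $\mathcal S'$, and $m_j\ge b_j$ by (14). By convex duality we can write $w_j=v_j+w_j'+w_j''$, with $v_j\in V$ and

$$
\tfrac12q\|w_j'\|_1+\sqrt{cL}\,|w_j''|=\rho_j .
$$

Since $\rho_j\le\sqrt{cL}$, we have $|v_j|=O(\sqrt L)$.

Now $|\langle w_j',Z^*\rangle|\le2\|w_j'\|_1$ always. By Hoeffding's inequality, $|\langle w_j'',Z^*\rangle|\le2\sqrt{aL}\,|w_j''|$ except with probability $2N^{-2a}$. So, with probability tending to 1,

$$
|\langle w_j-v_j,Z^*\rangle|\le K\sqrt a\,\rho_j\quad\text{for all }j. \tag{18}
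$$

Choose $c_2$ so small that $(\sigma-1)K\sqrt a\le\frac18$. Let $\hat z$ be a point of a fixed grid in $V$ lying within $1/L$ of $\Pi_VZ^*$, and put

$$
T_j=\langle w_j,Y^*\rangle-(1-\sigma^{-1})\langle v_j,\hat z\rangle .
$$

Since $Y^*=\tilde X+(1-\sigma^{-1})Z^*$, relation (18) implies that, for large $N$,

$$
|T_j-\langle w_j,\tilde X\rangle|\le b_j/8\quad\text{for all }j. \tag{19}
$$

*The decoder.* The side information consists of $F$ with the values of $Y^*$ on it, the point $\hat z$, and the set $D^*$. These have entropies $O(NL^{-3/4}\log L)$, $O(N^{2/3}L)$ and $o(N)$, respectively. The last bound holds because $E|D^*|=o(N/L)$ and $\log M\le aL$. Together with $Y^\circ$, the side information determines all the $T_j$.

Decode node by node. Overrule the prediction if $j\in D^*$, or if $T_j$ lies on the unpredicted side of the threshold by more than $b_j/4$. Suppose that the events in (17) and (19) occur and that the earlier decisions are correct. For $j\notin D(\xi)$, the statistic $T_j$ is at most $b_j/8$ beyond the threshold. For $j\in D(\xi)\setminus D^*$ it is at least $3b_j/8$ beyond. The decoder therefore returns $\xi$. □

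**5. Nets of linear size.** It remains to consider the regime which motivated the antiphon, in which the $\alpha$-nodes are hardly more numerous than the $\beta$-nodes. Put

$$
\Psi(N,M)=\frac{N}{\log N}\,\log\frac{M\log N}{N}.
$$

THEOREM 3. (a) *For Gaussian nodes, suppose that $N\le M=N^{1+o(1)}$. Every reliable sequence of memories with at most $M$ tests has*

$$
\log|\mathcal S|\le\bigl(\tfrac18\lambda+o(1)\bigr)\Psi(N,M),
$$

*and there are reliable block antiphons which attain this bound.*

(b) *For binary nodes, suppose that $N\le M\le N^2$. Every reliable sequence with at most $M$ tests has $\log|\mathcal S|\le K_2\Psi(N,M)$ for large $N$, and there are reliable single-layer memories with $\log|\mathcal S|\ge c_3\Psi(N,M)$.*

PROOF. (a) Fix $\kappa$ and $\eta$ in $(0,1)$ and put $r=\sqrt{2\kappa L}$. As in the proof of Lemma 4, we have $m_j\ge1$, and Lemma 2 applies with $c_j=m_j$. Each state thus has a subspace $V$, spanned by at most $N^{\kappa+o(1)}$ weight vectors, such that $m_j\ge r\rho_j$ with $\rho_j=\operatorname{dist}(w_j,V)$.

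Classify the states by $V$ and by $\Pi_Vx$ to within distance $\eta$. There are at most $\exp(N^{\kappa+o(1)})$ classes. At a fork of the largest class, $\langle w_j,\Delta\rangle$ is the sum of the mean margins of the two branches, so that

$$
\max(2,2r\rho_j)\le\langle w_j,\Delta\rangle\le\rho_j|\Delta|+\eta .
$$

Hence $|\Delta|\ge2r(1-\eta)$. Lemma 1(b), with $W=N\lambda$, now gives

$$
\log|\mathcal S|\le\frac{\lambda+o(1)}{8\kappa(1-\eta)^2}\,\Psi(N,M).
$$

Let $\kappa\to1$ and $\eta\to0$.

For the construction take a block antiphon with

$$
n=\Bigl\lceil\frac{8(1+\eta)L}{\lambda(1-\eta)^2}\Bigr\rceil,\qquad B=\lfloor Mn/N\rfloor,\qquad d=\tfrac12(1+\eta)\sqrt{n\lambda}.
$$

Since $B=e^{o(n)}$, a random choice provides $B$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $\eta$. Every margin is then at least $\frac12(1-\eta)\sqrt{n\lambda}$, and $P_e\le MN^{-1-\eta}\to0$. There are $B^{\lfloor N/n\rfloor}$ states. Letting $\eta$ tend to 0 sufficiently slowly gives the result.

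(b) The upper bound follows from Lemma 8 and Lemma 1(b), with $W=N/4$. For the lower bound use Lemma 9 with $\eta=C^E/2$, with $n$ a sufficiently large constant multiple of $L$, and with $B=\lfloor Mn/N\rfloor$. □

When $M$ is a constant multiple of $N$, we have $\Psi(N,M)\sim N\log\log N/\log N$, and the capacity is zero. Whittle (1991), Section 5, reports a positive rate in this regime, obtained by exciting $s=KN/\log N$ of the $\alpha$-nodes. The rate is there calculated as $(s/N)\log M$. However, the approximation $\log\binom Ms\sim s\log M$, which is valid for fixed $s$, fails for so large an $s$. In fact

$$
\log\binom Ms\sim K\,\frac{N\log\log N}{\log N}.
$$

For the nodes considered here, Theorem 3 shows that this is the best possible order. No change of weights, states or encoding, and no feedforward connection between the $\alpha$-nodes, can turn it into a positive rate. A feedforward threshold net of linear size which does recover information at a positive rate must contain units whose outputs are not all reliably determined by the memory.

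We have not found the exact value of $C(a)$ between the bounds (10), nor the best constants for binary nodes.
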